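# On the time-invariant approximation of centralized dynamics over directed graphs: Universality and obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lie bracket approximations let agents on a directed graph imitate a centralized flow, using fast inputs driven by a common clock. We ask whether these inputs are needed. We show that on a strongly connected graph every flow is approximated by the flow of a single smooth, time-invariant admissible vector field. No states are added, the velocities stay bounded as the accuracy increases, and the agents need not share a unit of time. The only defect is that trajectories from an arbitrarily small, essentially two-dimensional set of initial conditions may be delayed along their orbits. If the agents hold $p$ private parameters in total and have at least $2p+2$ state variables each, no trajectory is delayed. A topological argument shows that linear growth in $p$ is necessary.

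## 1 INTRODUCTION

Continuous-time methods for distributed optimization often start from a centralized flow, such as saddle-point dynamics. Over a directed graph, its vector field is usually not *admissible*: some agent needs a variable that it cannot read. Michalowsky, Gharesifard and Ebenbauer [1], [2] express a large class of such fields through Lie brackets of admissible ones, and realize the brackets with the oscillatory inputs of [3]. These inputs grow without bound as the accuracy increases. They must also stay in resonance across the network, so time is a global variable that all agents read.

Time variation is likewise the tool for removing fixed modes in decentralized control [4] and for computing linear maps by local rules [5]. Time-invariant algorithms exist for particular problems on particular graphs, for example [6], but they use auxiliary states and do not reproduce a prescribed flow.

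We ask what can be approximated by the admissible vector fields themselves, with no inputs. A uniform limit of admissible fields is admissible, so one might expect nothing new. We prove that, on the level of trajectories, strong connectivity yields every vector field (Theorem 1). In the setting of [1, Section 4.2], where each agent holds primal and dual variables, the approximation is uniform on compact sets of initial conditions. We also identify something that does require a clock: uniform approximation when the private data have much higher dimension than the communicated states (Theorem 2).

Several ingredients are classical. Averaging a spatially oscillating field against its invariant density is the basis of the homogenization of differential equations [7]. Signaling through the fine digits of a variable is familiar in decentralized control [8]. In our setting these ideas apply only while the transmitting agent moves, and most of the work concerns sign changes and equilibria. For these we use a variant of the lacunary construction of nowhere differentiable functions. Theorem 2 combines the Borsuk–Ulam argument with the gluing of equilibria used in message space lower bounds [9].

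## 2 PRELIMINARIES

### 2.1 Notation

We write $|\cdot|$ for the maximum norm, $e_l$ for the $l$th unit vector, and $w_S$ for the subvector of $w$ indexed by $S$. Smooth means $\mathcal C^\infty$. The mean of a $2\pi$-periodic function is denoted by $\langle\cdot\rangle$. A *delay* is a nondecreasing $1$-Lipschitz map $\tau:[0,T]\to[0,T]$ with $\tau(0)=0$.

The *$s$-content* of $E\subset\mathbb R^N$ is the infimum of $\sum_n(\operatorname{diam}U_n)^s$ over countable open covers of $E$. It is subadditive. For $s\le N$, a set of $s$-content less than $\varepsilon\le1$ has Lebesgue measure less than $\varepsilon$.

We use the following facts on semialgebraic sets [10, Chapter 2]. Such a set is a finite union of smooth manifolds. Projections do not raise its dimension, and projections with finite fibers preserve it. If its codimension is positive, it lies in the zero set of a nonzero polynomial.

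### 2.2 Graphs and information patterns

Let $w=(z,\theta)\in\mathbb R^N\times\mathbb R^p$, where $z$ is the state and $\theta$ is a vector of constant private data. We allow $p=0$. We call $1,\dots,N$ the *state indices*.

A *pattern* $\mathcal N$ assigns to each state index $l$ a set $\mathcal N_l\subseteq\{1,\dots,N+p\}$ containing $l$. We draw an arc $l\to m$ when $m\in\mathcal N_l$. A field $X:\mathbb R^{N+p}\to\mathbb R^N$ is *admissible* if each $X_l$ depends only on $w_{\mathcal N_l}$. The pattern is *$\kappa$-connected* if, whenever fewer than $\kappa$ state indices are deleted, every remaining state index has a path to every remaining index.

A communication graph defines a pattern as follows. Each coordinate of $w$ belongs to one agent. An agent reads its own state, its own data, and the states of its out-neighbors. If the graph is strongly connected and every agent has at least $d$ state variables, the pattern is $d$-connected, since every agent keeps a variable after the deletion. Scalar agents on an undirected ring give a $2$-connected pattern when $p=0$.

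## 3 PROBLEM SETUP

For the convex problem of minimizing $F(x)$ subject to $a(x)=0$ and $c(x)\le0$, with $\mathcal C^2$ data, the centralized flow considered in [1] is

$$\dot x=-\nabla F(x)-\tfrac{\partial a}{\partial x}(x)^\top\nu-\tfrac{\partial c}{\partial x}(x)^\top\lambda,\qquad \dot\nu=a(x),\qquad\dot\lambda=\operatorname{diag}(\lambda)c(x).\tag{1}$$

More generally, we take any locally Lipschitz target $f(z,\theta)$. The function $f$ is known at design time, whereas each entry of $\theta$ is known only to its owner. We assume $|f|\le M$ with $M>0$. On a compact family of trajectories this can be arranged by clipping the components of $f$.

To model unequal units of time, we introduce unknown constant rates $\alpha\in(0,\infty)^N$. We write $\phi^X_t(z_0)$ for the solution of

$$\dot z=\operatorname{diag}(\alpha)X(z,\theta),\qquad z(0)=z_0,$$

suppressing $\theta$ and $\alpha$. Given compact sets $K\subset\mathbb R^N$, $\Theta\subset\mathbb R^p$, $A\subset(0,\infty)^N$ and numbers $T,\varepsilon>0$, we seek a smooth admissible $X$ such that

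$$|\phi_t^X(z_0)-\phi_t^f(z_0)|\le\varepsilon\qquad\text{for all }t\in[0,T].\tag{2}$$

**Definition 1.** The field $f$ is *uniformly approximable with speed $C$* if, for all $K,\Theta,A,T,\varepsilon$, some smooth admissible $X$ with $|X|\le C$ satisfies (2) for all $(z_0,\theta,\alpha)\in K\times\Theta\times A$.

It is *almost uniformly approximable with speed $C$* if, for all $K,\Theta,A,T,\varepsilon$ and all $s>2$, some such $X$ has the following properties for every $(\theta,\alpha)\in\Theta\times A$:

- (a) The set of $z_0\in K$ violating (2) has $s$-content less than $\varepsilon$.
- (b) For every $z_0\in K$ there is a delay $\tau$ with $|\phi^X_t(z_0)-\phi^f_{\tau(t)}(z_0)|\le\varepsilon$ on $[0,T]$. •

## 4 MAIN RESULTS

### 4.1 Dispensing with one link

Suppose that $i$ reads $j$, that $j$ reads $k$, and that $i$ needs $w_k$. While $z_j$ moves, it can linger at those positions modulo $2\pi/\sigma$ that encode $w_k$, without changing its mean velocity. A periodic function of $\sigma z_j$ in the equation for $z_i$ then averages to the desired function of $w_k$.

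When $z_j$ stops, the message is lost. The resulting error in $\dot z_i$ may even feed back and keep $z_j$ stopped. We control this by making the zero sets of the velocities too rough to slide along. For $\delta>0$, define $\psi:\mathbb R^N\to\mathbb R^N$ by

$$\psi_l(z)=z_l+\delta\sum_{n\ge1,\ n\equiv l\ (\mathrm{mod}\ N)}(n!)^{-2}\sin\big((n!)^3z_l\big).\tag{3}$$

This map is continuous, acts coordinatewise, and tends uniformly to the identity as $\delta\to0$.

**Lemma 1.** Let $P$ be a polynomial on $\mathbb R^N$ and let $z:[0,T]\to\mathbb R^N$ be Lipschitz. For almost every $t$ with $P(\psi(z(t)))=0$, the polynomial $P$ vanishes on the affine space

$$\psi(z(t))+\operatorname{span}\{e_m:\dot z_m(t)\ne0\}.\qquad\bullet$$

Section 7.1 contains the proof. The lemma lets us arrange that a variable rests only when the variables it reads rest too. This is the key to the next result, which is proved in Section 7.2.

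**Proposition 1.** Let $\mathcal N$ be $1$-connected. Let $i,j$ be state indices with $j\in\mathcal N_i$, and let $k\in\mathcal N_j\setminus\mathcal N_i$. Suppose that $f$ is admissible for the pattern obtained by adding $k$ to $\mathcal N_i$. Then, with respect to $\mathcal N$:

- (i) $f$ is almost uniformly approximable with speed $8M$.
- (ii) If $\mathcal N$ is $(2p+2)$-connected, $f$ is uniformly approximable with speed $8M$. •

### 4.2 Universality and its limits

**Theorem 1.** Let $f$ be any locally Lipschitz field with $|f|\le M$, and put $C=8^{N(N+p)}M$.

- (i) If the pattern is $1$-connected, $f$ is almost uniformly approximable with speed $C$.
- (ii) If the pattern is $(2p+2)$-connected, $f$ is uniformly approximable with speed $C$. •

*Proof.* If the pattern is complete, mollify $f$. Otherwise some index is at distance exactly two from some state index, which gives $i,j,k$ as in Proposition 1. Add the arc $i\to k$ and repeat. This reaches the complete pattern after $r\le N(N+p)$ steps and preserves $\kappa$-connectivity.

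Now remove the added arcs in reverse order. At each step, apply Proposition 1 with accuracy $\varepsilon/r$ to the field obtained so far. Errors and contents add, delays compose, and the speed bound is multiplied by $8$. ∎

**Remark 1.** Strong connectivity is necessary. If there is no path from $i$ to a state index $k$, then $z_i(t)$ is independent of $z_k(0)$ for every smooth admissible field. The flow of $e_i\sin z_k$ then cannot be approximated even in measure. Thus, for $N\ge3$, admissible flows are dense among all flows, for local convergence in measure, exactly when the graph is strongly connected. •

The delays in part (i) cannot always be removed. Split the agents into two groups. Let $q$ be the number of state variables that are owned in one group and read in the other.

**Theorem 2.** Let the owner of $z_1$ belong to the first group and hold $\theta_1\in\mathbb R^{q+1}$. Let an agent of the second group hold $\theta_2\in\mathbb R^{q+1}$. Take unit rates and

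$$f(z,\theta)=(\theta_1^\top\theta_2)e_1-z.\tag{4}$$

No locally Lipschitz admissible $X$ satisfies (2) with $T=2$ and $\varepsilon=\frac12$ for all $|z_0|\le2$ and $|\theta|\le1$. •

The proof is in Section 7.3. The field (4) is the negative gradient of a strongly convex quadratic. On a strongly connected graph, each term $\theta_{1,m}\theta_{2,m}e_1$ is an iterated bracket of admissible fields along a path [1, Proposition 1]. The Lie bracket method therefore applies to (4), so Theorem 2 separates time-varying from time-invariant dynamics.

Consider a directed cycle with $d$ state variables per agent. Cutting it into two arcs gives $q=2d$. Every target is uniformly approximable if $p\le d/2-1$, while a target with $p=4d+2$ is not. The amount of private data that can always be handled uniformly without a clock is thus of order $d$.

### 4.3 Distributed optimization without inputs

**Corollary 1.** Let $p=0$, take unit rates, and let the pattern be $2$-connected. Let $z^\star$ be an asymptotically stable equilibrium of a locally Lipschitz field $f$, for instance (1). Let $K$ be a compact subset of its region of attraction. For every $\varepsilon>0$ there is a smooth admissible $X$ with

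$$|\phi^X_t(z_0)-\phi_t^f(z_0)|\le\varepsilon\qquad\text{for all }z_0\in K,\ t\ge0.\qquad\bullet$$

*Proof.* Choose a closed ball $B$ of radius $r\le\varepsilon/4$ about $z^\star$, inside the region of attraction, whose $f$-trajectories stay within $\varepsilon/4$ of $z^\star$. Choose $T$ such that $\phi_T^f(K\cup B)$ lies within $r/2$ of $z^\star$. After clipping $f$, apply Theorem 1(ii) on $K\cup B$ with accuracy $r/2$.

The $X$-trajectories from $K$ lie in $B$ at the times $T,2T,\dots$. After time $T$ they therefore stay within $\varepsilon/2$ of $z^\star$, and so do the $f$-trajectories. ∎

## 5 EXAMPLE

We first show the mechanism for three scalar agents on the cycle $1\to2\to3\to1$. The target $f=(z_3,1,0)$ is not admissible. For $|z_3|\le\frac12$, consider the admissible field

$$X^\sigma(z)=\Big(2\cos\sigma z_2,\ \frac1{1+z_3\cos\sigma z_2},\ 0\Big).$$

Along its trajectories, $\alpha_2\,dt=(1+z_3\cos\sigma z_2)\,dz_2$. Integration gives

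$$z_2(t)=z_2(0)+\alpha_2t+O(1/\sigma),\qquad z_1(t)=z_1(0)+\alpha_1z_3t+O(1/\sigma).$$

The same recipe fails for $f=(z_3,-z_2,0)$. With $-z_2$ in the numerator, $z_2$ tends to zero and $\dot z_1$ tends to $2\alpha_1$, whatever $z_3$ is. Proposition 1 is designed to deal with this failure.

Next consider the five-agent problem of [1, Section 5]. It minimizes $\sum_i(x_i-i)^2$ subject to

$$2x_2=x_5,\qquad x_1^2+x_2^2\le4,\qquad x_1+x_3\le2,\qquad x_4^2-x_4x_1+x_1^2\le100.$$

The multipliers belong to agents $2,1,3,4$, and the graph is strongly connected. Give agent 5 the inactive constraint $x_5\le100$. Every agent then has two state variables, so the pattern is $2$-connected.

At $x^\star=(0,2,2,4,4)$ we have $\nu_2=-2$, $\lambda_1=1$ and $\lambda_3=2$. In the linearization of (1), the inactive multipliers contribute negative eigenvalues. The remaining block is $\dot x=-Hx-B^\top y$, $\dot y=\Lambda Bx$, where $H$ is positive definite, $B$ has full row rank, and $\Lambda$ is positive diagonal. LaSalle's principle applied to $x^\top x+y^\top\Lambda^{-1}y$ shows that this block is Hurwitz. Hence Corollary 1 applies.

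## 6 CONCLUSIONS AND OUTLOOK

Admissible vector fields can imitate arbitrary centralized dynamics without a clock, additional states or unbounded velocities. The price is fine spatial structure. By the Arzelà–Ascoli theorem, the Lipschitz constants must diverge when a non-admissible field is approximated, so precise measurements are required. Our proof uses compactness and gives no rate for this divergence.

Two further questions remain open. We have not determined the best constant in the linear threshold of Section 4.2. We also do not know whether delays can always be avoided when $p=0$ and the pattern is only $1$-connected, as for scalar agents on a directed cycle.

## 7 APPENDIX

### 7.1 Proof of Lemma 1

Let $E=\{t:P(\psi(z(t)))=0\}$. Almost every $t\in E$ is a density point of $E$ at which $z$ is differentiable. Fix such a $t$ and an index $m$. We claim that

$$\partial_mP(\psi(z(t)))\,\dot z_m(t)=0.\tag{5}$$

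Let $n\to\infty$ along integers $n\equiv m\pmod N$ for which $(n!)^3z_m(t)$ converges modulo $2\pi$, say to $\vartheta$. For $y\in[0,1]$, compare (3) at the times $t$ and $t+y(n!)^{-3}$.

The linear term and the terms of index less than $n$ change by $O((n-1)!\,(n!)^{-3})$ in total. The terms of index greater than $n$ change by $O(((n+1)!)^{-2})$. Both quantities are $o((n!)^{-2})$. The term of index $n$ occurs only in $\psi_m$. Hence, uniformly in $y$,

$$(n!)^2P\big(\psi(z(t+y(n!)^{-3}))\big)\longrightarrow\delta\,\partial_mP(\psi(z(t)))\big[\sin(\vartheta+y\dot z_m(t))-\sin\vartheta\big].$$

The left side vanishes on a set of $y$ whose measure tends to one. So the limit vanishes identically, which proves (5).

Apply (5) to each of the finitely many partial derivatives of $P$, and discard the union of the exceptional null sets. At every remaining $t\in E$, induction on the order shows that all derivatives of $P$ taken only in variables with $\dot z_m(t)\neq0$ vanish at $\psi(z(t))$. Taylor's formula gives the lemma. ∎

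### 7.2 Proof of Proposition 1

Write $\pi w=w_{\mathcal N_i}$. Let $J$ be the set of state indices in $\mathcal N_i\setminus\{i\}$, so that $j\in J$. Put $\xi=\sum_{l\in J}z_l$ and $M_1=8M/7$.

**Step 1: A limit principle.** Let $L=8M\max_{\alpha\in A}|\alpha|$. Let $\mathcal W$ be the set of triples $(z(\cdot),\theta,\alpha)$ with $z$ an $L$-Lipschitz curve on $[0,T]$ and $(z(0),\theta,\alpha)\in K\times\Theta\times A$. It is compact in the uniform metric, and along convergent sequences the derivatives converge weak-$*$ in $L^\infty$. Fix a cube $Q=[-R,R]^{N+p}$ whose interior contains all the points $w(t)=(z(t),\theta)$.

Call $\mathcal S\subseteq\mathcal W$ *enforceable* if, for each $\eta>0$, some smooth admissible $X$ with $|X|\le8M$ has all its trajectories from $K\times\Theta\times A$ within distance $\eta$ of $\mathcal S$. We use the following principle repeatedly.

> If the sets $\mathcal S_n$ are enforceable, and every subsequential limit of triples $\gamma_n\in\mathcal S_n$ lies in $\mathcal S$, then $\mathcal S$ is enforceable.

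Indeed, by compactness $\mathcal S_n$ eventually lies within any given distance of $\mathcal S$.

In particular, the set of all solutions of a *continuous* admissible field on $Q$, bounded by $8M$, is enforceable. To see this, extend the field by clipping each coordinate to $[-R,R]$, and mollify. Both operations preserve admissibility and the bound.

**Step 2: Propagation of rest.** Approximate each $f_l$ uniformly on $Q$ by a polynomial $P_l$ in the variables allowed for $f_l$. Choose $D\ge2$ larger than all their total degrees. Put $g_i=P_i$ and

$$g_l=P_l+\eta_0\Big(z_l^{D+1}+\sum_{m\in\mathcal N_l\setminus\{l\},\ m\le N}z_m^D\Big),\qquad l\ne i,$$

with $\eta_0>0$ small. We can make $g$ arbitrarily close to $f$ on $Q$, with $|g|<M_1$ there. By Gronwall's inequality it suffices to approximate the trajectories of $g$.

Let $V=\{w:g_l(w)=0\text{ for all }l\ne i\}$ and $\Gamma=V\cap Q$. On $V$, each $z_l^{D+1}$ with $l\neq i$ equals a polynomial of lower total degree. For fixed $(z_i,\theta)$, the polynomial functions on the corresponding fiber of $V$ are therefore spanned by finitely many monomials, so the fiber is finite. Consequently,

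$$\dim V\le p+1,\qquad\dim\{z:(z,\theta)\in V\}\le1\quad\text{for every }\theta.\tag{6}$$

For $l\ne i$, set $\tilde g_l(z,\theta)=g_l(\psi(z),\theta)$, with $\delta$ so small that $|\tilde g_l|\le M_1$ on $Q$. Let $\tilde\Gamma$ be the common zero set of these functions in $Q$. Call a triple *compliant* if

$$\dot z_l=\alpha_l\tilde g_l(w)\qquad\text{for all }l\ne i.$$

For fixed $\delta$, compliance is preserved under limits. A compliant triple has the following properties at almost every time.

- (R1) If $l\ne i$ and $\dot z_l=0$, then $\dot z_m=0$ for all state indices $m\in\mathcal N_l$.
- (R2) If $\dot z_j=0$, then $\dot z_i=0$.
- (R3) If $\dot\xi=0$, then $\dot z=0$ and $w\in\tilde\Gamma$.
- (R4) If the pattern is $2$-connected and $\dot z_l=0$ for some $l\ne i$, then $w\in\tilde\Gamma$.

For (R1), note that $g_l(\cdot,\theta)$ has a nonzero constant leading coefficient in each such $z_m$. It thus vanishes on no line parallel to $e_m$, and Lemma 1 applies. For (R2), use (R1) along a shortest path from $j$ to $i$.

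For (R3), apply Lemma 1 to $\sum_{l\in J}\alpha_lg_l(\cdot,\theta)$. Its leading coefficient in $z_l$ is $\alpha_l\eta_0$ for each $l\in J$, so all these variables rest. Every state index other than $i$ is reached from $J$ by a path avoiding $i$, namely the tail of a shortest path from $i$. Now use (R1) and (R2).

For (R4), use (R1) along paths in the pattern with $i$ deleted.

**Step 3: Transmission.** Let $u(\pi w,w_k)$ and $b(\pi w)$ be continuous on $Q$, with $|u|\le M_1$ and $|b|\le4M_1$. Let $W$ be an open set, possibly empty, such that $u$ does not depend on $w_k$ when $\pi w\in W$. Let $\mathcal S(u,b,W)$ consist of the compliant triples for which, almost everywhere,

$$\dot z_i=\alpha_i\big(\hat u(t)+b(\pi w)\big),\qquad|\hat u|\le3M_1,\qquad\hat u=u\ \text{ if }\dot z_j\ne0\text{ or }\pi w\in W.\tag{7}$$

We claim that $\mathcal S(u,b,W)$ is enforceable.

Let $\omega\ge0$ be continuous and $2\pi$-periodic with $\langle\omega\rangle=1$. Put $y_k=\arccos(w_k/R)$ and

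$$\rho(w_k,y)=\tfrac12\big(1+\omega(y-y_k)\big),\qquad h(v,y)=2u(v,R\cos y)-\langle u(v,R\cos(\cdot))\rangle.$$

Then $\rho\ge\frac12$, $\langle\rho\rangle=1$ and $|h|\le3M_1$. Moreover, $h=u$ when $v\in W$. A direct computation gives

$$\langle h\rho\rangle=\big\langle u(\pi w,R\cos(\cdot))\,\omega(\cdot-y_k)\big\rangle=:u_\omega(w).$$

For $\sigma\in\mathbb N$, define

$$X_j=\frac{\tilde g_j(w)}{\rho(w_k,\sigma z_j)},\qquad X_i=h(\pi w,\sigma z_j)+b(\pi w),\qquad X_l=\tilde g_l\quad(l\ne i,j).$$

This field is continuous, admissible and bounded by $7M_1=8M$. Consider solutions that converge in $\mathcal W$ as $\sigma\to\infty$. For an interval $I$ and a continuous function $H(w,y)$ that is $2\pi$-periodic in $y$,

$$\int_IH(w^\sigma,\sigma z_j^\sigma)\,\dot z_j^\sigma\,dt\longrightarrow\int_I\langle H(w,\cdot)\rangle\,\dot z_j\,dt.\tag{8}$$

If $H$ does not depend on $w$, this follows by substitution. The general case follows by freezing $w$ on short subintervals, since the curves have a common Lipschitz constant.

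Taking $H=\rho$ in (8) gives $\dot z_j=\alpha_j\tilde g_j$, so the limit is compliant. On a compact interval where $\tilde g_j(w)\ne0$, take $H=h\rho/\tilde g_j$ near the limit curve. This gives $\int_Ih(\pi w^\sigma,\sigma z_j^\sigma)\,dt\to\int_Iu_\omega\,dt$. On a compact interval where $\pi w\in W$, we have $h=u=u_\omega$ along $w^\sigma$ for large $\sigma$. Hence the limit satisfies (7) with $u_\omega$ in place of $u$, and the set of such compliant triples is enforceable.

Finally, let $\omega$ concentrate at $0$, so that $u_\omega\to u$ uniformly on $Q$. The conditions $\tilde g_j(w)\ne0$ and $\pi w\in W$ are open, so all limits satisfy (7). This proves the claim.

**Step 4: Proof of (i).** Let

$$\beta_\sigma(y)=\max\{-1,\min\{1,\sigma\sin y\}\},\qquad b_\sigma=4M_1\beta_\sigma(\sigma\xi).$$

Consider a convergent sequence of triples in $\mathcal S(g_i,b_\sigma,\emptyset)$, with $\sigma\to\infty$. At almost every time with $\hat u^\sigma\ne g_i(w^\sigma)$, we have $\dot z_j^\sigma=0$, and hence $\dot z_i^\sigma=0$ by (R2). By (7), this forces $|b_\sigma|\le3M_1$, and so

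$$|\sin\sigma\xi^\sigma|<1/\sigma.\tag{9}$$

By compliance, $\dot\xi^\sigma$ converges uniformly to the continuous function $\dot\xi$. Let $I$ be a compact interval on which $\dot\xi\ne0$. Changing variables from $t$ to $\xi^\sigma$ shows that the times in $I$ satisfying (9) have measure $O(1/\sigma)$. Thus $\hat u^\sigma\to g_i(w)$ in $L^1(I)$.

Since $\langle\beta_\sigma\rangle=0$, the bounded functions $b_\sigma\dot\xi^\sigma$ have integral $O(1/\sigma)$ over each subinterval. They therefore tend weak-$*$ to zero. As $1/\dot\xi^\sigma$ converges uniformly on $I$, the functions $b_\sigma$ tend weak-$*$ to zero there too.

The limit thus satisfies $\dot z_i=\alpha_ig_i$ almost everywhere on $\{\dot\xi\ne0\}$. At almost every other time, (R3) gives $\dot z=0$ and $w\in\tilde\Gamma$. Writing $\tilde g_i=g_i$, we conclude that the following condition defines an enforceable set:

$$\dot z=\mu(t)\operatorname{diag}(\alpha)\tilde g(w),\qquad0\le\mu\le1,\qquad\mu=1\text{ where }w\notin\tilde\Gamma.$$

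Let $\delta\to0$ and take weak-$*$ limits of $\mu$. The sets $\tilde\Gamma$ accumulate only on $\Gamma$, so the same condition with $g$ and $\Gamma$ is enforceable. Its solutions are $z(t)=\phi^g_{\tau(t)}(z_0)$ with $\tau(t)=\int_0^t\mu$. The flow of $g$ is uniformly continuous in $(z_0,\theta,\alpha)$, so property (b) follows.

For (a), let $B\subseteq K\times\Theta\times A$ be the compact set of points whose $g$-trajectory meets $\Gamma$ during $[0,T]$. Outside $B$ we must have $\tau(t)=t$. So for every $\eta>0$ we can choose $X$ satisfying (b), and also satisfying (2) for $g$ outside the closed $\eta$-neighborhood $B_\eta$ of $B$.

Fix $(\theta,\alpha)$. By (6), the corresponding slice of $B$ lies in the backward flow-out of finitely many points and smooth curves. It has Hausdorff dimension at most two, so it lies in an open set $O$ of $s$-content less than $\varepsilon$. By compactness, the slice of $B_\eta$ over $(\theta',\alpha')$ also lies in $O$ when $(\theta',\alpha',\eta)$ is near $(\theta,\alpha,0)$. A finite cover of $\Theta\times A$ yields one $\eta$ that works for all slices. This proves (i).

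**Step 5: Making $\pi$ injective on $V$.** Suppose now that the pattern is $(2p+2)$-connected. In Step 2, we may add a small affine function of $w_{\mathcal N_l}$ to each $P_l$ with $l\ne i$. We claim that for almost every choice, $\pi$ is injective on $V$.

Fix a nonempty index set $\Delta$ disjoint from $\mathcal N_i$, and let $\Delta_0$ be its set of state indices. The pairs $(w,w')$ that differ in exactly the coordinates $\Delta$ form a manifold of dimension

$$N+p+|\Delta|\le N+2p+|\Delta_0|.$$

Let $S$ be the set of state indices $l\notin\Delta$ with $\mathcal N_l\cap\Delta\ne\emptyset$. Then $i\notin S$, and deleting $S$ destroys all paths from $i$ to $\Delta$. Hence $|S|\ge2p+2$.

If $w,w'\in V$, then $g_l(w)=0$ for $l\ne i$, and $g_l(w')=0$ for $l\in S\cup\Delta_0$. These are at least $N+2p+|\Delta_0|+1$ equations. Their derivatives with respect to the affine coefficients are independent, because $w_{\mathcal N_l}\ne w'_{\mathcal N_l}$ for $l\in S\cup\Delta_0$. The joint solution set in pairs and coefficients is therefore a manifold of dimension smaller than the number of coefficients. Its projection to the coefficient space is a null set. Taking the union over $\Delta$ proves the claim.

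By Tietze's theorem, there is now a continuous function $\bar g$ with

$$|\bar g|\le M_1,\qquad\bar g(\pi w)=g_i(w)\quad\text{for }w\in\Gamma.$$

Deleting $J$ destroys all paths from $i$ to $k$, so $|J|\ge2p+2>p+1$. By (6), some nonzero polynomial $P$ in the variables $z_J$ alone vanishes on $V$.

**Step 6: Proof of (ii).** Fix $\delta$ and let $Z=\pi(\tilde\Gamma)$. Let $W_n$ be the open $1/n$-neighborhood of $Z$. Choose a continuous $\chi_n$ with values in $[0,1]$ that equals one on $W_n$ and vanishes outside the $2/n$-neighborhood of $Z$. Put

$$u_n=g_i+\chi_n(\pi w)\big(\bar g(\pi w)-g_i\big).$$

Consider a triple in $\mathcal S(u_n,0,W_n)$. By (R4), at almost every time with $\dot z_j=0$ we have $\pi w\in Z\subseteq W_n$. Hence (7) gives $\dot z_i=\alpha_iu_n$ almost everywhere. Every limit as $n\to\infty$ is therefore compliant and satisfies

$$\dot z_i=\alpha_i\big(g_i+\mu(t)(\bar g(\pi w)-g_i)\big),\qquad0\le\mu\le1,\qquad\mu=0\text{ where }\pi w\notin Z.$$

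If $\pi w(t)\in Z$, then $z_J(t)$ agrees with the $J$-coordinates of a point of $\tilde\Gamma$. Since $\psi$ acts coordinatewise, $P(\psi(z(t)))=0$. As $P$ is a nonzero polynomial in $z_J$, Lemma 1 shows that at almost every such time some $z_l$ with $l\in J$ rests. Then $w(t)\in\tilde\Gamma$ by (R4).

So the set of compliant triples with

$$|\dot z_i-\alpha_ig_i(w)|\le\alpha_i\max_{\tilde\Gamma}|\bar g\circ\pi-g_i|\quad\text{almost everywhere}$$

is enforceable, the maximum over an empty set being zero. As $\delta\to0$, the right side tends to zero, because $\tilde\Gamma$ accumulates only on $\Gamma$. Also $\tilde g_l\to g_l$ uniformly on $Q$. By the limit principle, the set of trajectories of $g$ is enforceable. Uniform continuity of the flow of $g$ gives (ii). ∎

### 7.3 Proof of Theorem 2

Suppose that such an $X$ exists, and put $z^\star(\theta)=(\theta_1^\top\theta_2)e_1$. Let $|z|\le2$ and $|\theta|\le1$, and suppose that $\phi_t^X(z)=z$ for some $t\in(0,2]$. The same then holds for some $t\in[1,2]$, and (2) gives $(1-e^{-1})|z-z^\star(\theta)|\le\frac12$. Hence

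$$|z-z^\star(\theta)|<1.\tag{10}$$

This applies in particular to equilibria.

Let $U=\{z:|z-e_1|<1\}$, and let $v$ range over the Euclidean unit sphere $S^q\subset\mathbb R^{q+1}$. For $\theta=(v,v)$ we have $z^\star=e_1$. Consider the maps $(\phi_t^X(z)-z)/t$ for $t\in(0,2]$, extended continuously by $X(z,v,v)$ at $t=0$. By (10), they do not vanish on $\partial U$. At $t=2$,

$$|\phi_2^X(z)-z-(1-e^{-2})(e_1-z)|\le\tfrac12<1-e^{-2}.$$

Appending a linear homotopy, we obtain a homotopy from $X(z,v,v)$ to $e_1-z$ that is continuous in $v$ and has no zero on $\partial U$.

Let $\mathcal I$ index the $q$ variables read across the cut. On $S^q\times U\times U$, define

$$\Phi(v,z,z')=\big(X(z,v,v),\ X(z',-v,-v),\ z_{\mathcal I}-z'_{\mathcal I}\big).$$

This map intertwines the free involution $(v,z,z')\mapsto(-v,z',z)$ with the linear involution $(y,y',\zeta)\mapsto(y',y,-\zeta)$. It thus defines a section of a vector bundle of rank $2N+q$ over the quotient manifold, which has the same dimension.

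Apply the homotopy above in the first two components and a linear homotopy in the third. This deforms $\Phi$ equivariantly to

$$\big(e_1-z,\ e_1-z',\ (v_1,\dots,v_q)\big),$$

with all zeros confined to a compact set. The final section has exactly one zero in the quotient, and this zero is transverse. The parity of the number of zeros of a transverse section is invariant under such homotopies. So $\Phi$ has a zero $(v,z,z')$.

Form $z''$ by taking the first group's variables from $z$ and the second group's from $z'$, and use the data $\theta=(v,-v)$. Since $z_{\mathcal I}=z'_{\mathcal I}$, the first group reads the same values as at $(z,v,v)$. The second group reads the same values as at $(z',-v,-v)$. Hence $X(z'',v,-v)=0$, with $|z''|\le2$ and $z''_1=z_1>0$. But $z^\star(v,-v)=-e_1$, so (10) gives $z''_1<0$, a contradiction. ∎
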